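# PERTURBED OPTIMIZATION IN BANACH SPACES: ORDERS AND EXPANSIONS OF THE VALUE FUNCTION UNDER QUADRATIC GROWTH, WITH OR WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function $v$ of a problem with $C^2$ data and constraint $G(x,u)\in K$, where $K$ is any closed convex set. We assume the weak directional constraint qualification of Bonnans and Cominetti, quadratic growth, and the existence of a convergent suboptimal path. In arbitrary Banach spaces, a convex problem built from first derivatives gives the exact order of $v(u)-v(0)$ when there is no multiplier. Under a strong growth condition, another one gives the order of $v(u)-v(0)-uv'(0)$ up to $O(u^2)$. In reflexive spaces, under weak lower semicontinuity of the Hessians and a no-gap condition, one min-max formula gives the coefficient and the leading term of approximate solutions, with or without multipliers. The no-gap condition covers the polyhedric theory and holds for every semialgebraic or definable $K$ in a finite-dimensional space. For $N\times N$ semidefinite constraints without multipliers, the exponent of $v$ lies in $[\frac12,1-2^{-N}]$, and the upper end is attained.

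**Key words.** sensitivity analysis, value function, directional constraint qualification, curvature, epi-convergence, singular multipliers

**AMS subject classifications.** 49J52, 49K27, 49K40, 90C22, 90C31

## 1. Introduction.

We are concerned with the behavior, as $u\downarrow0$, of the value $v(u)$ and the approximate solutions of

$$(P_u)\qquad \min_x\{f(x,u):G(x,u)\in K\}.$$

Here $X,Y$ are Banach spaces, $K\subset Y$ is closed and convex, and $f:X\times\mathbb R_+\to\mathbb R$ and $G:X\times\mathbb R_+\to Y$ are of class $C^2$.

Our starting point is the second-order expansion of $v$ obtained by Bonnans and Cominetti [4, Thm. 8.1] under a weak directional constraint qualification. It assumes reflexivity, multipliers, a strong second-order condition, a convergent suboptimal path, weakly lower semicontinuous Hessians, and *extended polyhedricity*, which excludes curvature of $K$.

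Square-root behavior was treated in [5] under a stronger qualification. Bonnans, Cominetti, and Shapiro [6] admitted curvature for finite-dimensional $X$ and second-order regular $K$; see also [7, Chap. 4] and Ioffe [13]. Later work expresses curvature through second subderivatives, for parabolically regular sets [14] and in infinite dimensions [8, 9]. The expansions in this literature use scales fixed in advance, namely $u^2$, $u$, or $\sqrt u$. Other scales do occur: in [7, Ex. 4.54] the solution moves like $u^{2/3}$.

In this paper the scale is computed from the first-order data. Under the qualification of [4], quadratic growth, and the existence of a convergent suboptimal path, we obtain two-sided estimates of $v$ (§§2–3). They need no reflexivity, no semicontinuity, and no assumption on $K$, and they cover problems without multipliers.

Adding reflexivity, weak lower semicontinuity, and a no-gap condition, we find the exact coefficient (§§4–5). This contains the expansion of [4] and, for finite-dimensional $X$, the classical ones for second-order regular sets. For finite-dimensional $Y$ the no-gap condition holds for *every* definable $K$ (§6). Even at order $u^2$, the resulting curvature term may differ from both the $\sigma$-term and the second subderivative. In §7 we find the largest possible exponent for semidefinite programs without multipliers.

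Several tools are borrowed. Theorem A.1 is a version of the directional stability theorem of Arutyunov and Izmailov [2] (see also [1]), who also applied it to sensitivity analysis. The use of epi-limits goes back to Rockafellar [17], and curvature terms that couple $K$ with $G'$ appear in the optimality conditions of Ioffe [12] and Penot [16]. Definability is used to obtain second epi-derivatives in [15]. Section 7 relies on Sturm's error bound [19].

We fix a solution $x_0$ of $(P_0)$ and translate so that
$$x_0=0,\qquad v(0)=f(0,0)=0,\qquad G(0,0)=0\in K.$$
Put $\ell:=f'(0,0)$, $A:=G'(0,0)$, and $\|(x,u)\|:=\|x\|+|u|$. The Lagrangian is $\mathcal L=f+\langle\lambda,G\rangle$. Derivatives such as $f'_x$, $\mathcal L'_x(\lambda)$, $\mathcal L''(\lambda)$ are taken at $(0,0)$, and $T_K,N_K$ are the tangent and normal cones at $0$. The Lagrange and singular multipliers are
$$\Lambda_0:=\{\lambda\in N_K:\mathcal L'_x(\lambda)=0\},\qquad \Lambda^s:=\{\lambda\in N_K:\lambda\circ G'_x=0\}.$$
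We write $\sigma(\lambda,\cdot)$ for support functions and set
$$T^2_K(w):=\{k:\operatorname{dist}(sw+\tfrac12s^2k,K)=o(s^2)\text{ as }s\downarrow0\}.$$

The feasible set of $(P_u)$ is $F(u)$. The feasible set, value, and solution set of a problem $(P)$ are $F(P)$, $v(P)$, $S(P)$. A *feasible path* satisfies $x_u\in F(u)$ and $x_u\to0$. It is *$o(\gamma)$-optimal* if moreover $f(x_u,u)=v(u)+o(\gamma(u))$. Estimates are meant for small $u>0$, $C$ is a positive constant that may change, and $\asymp$ means equality up to bounded positive factors.

## 2. Upper estimates of the value function.

Throughout the paper we assume
$$0\in\operatorname{int}\,[A(X\times(0,\infty))-K].\tag{DCQ}$$
The linearized problem and its dual are
$$(L)\quad\min_d\{\ell(d,1):A(d,1)\in T_K\},\qquad\qquad (D)\quad\max\{\mathcal L'_u(\lambda):\lambda\in\Lambda_0\}.$$

We take two facts from [4]. By [4, Props. 2.2 and 3.1], $v(L)=v(D)<+\infty$. This value is finite exactly when $\Lambda_0\ne\emptyset$, and then $S(D)$ is nonempty and bounded. By [4, Lemma B.3] and scaling, there are $\varepsilon,\alpha,\bar u>0$ such that
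$$s>0,\ \|w\|\le2\varepsilon s\quad\Longrightarrow\quad A(d,s)+w\in(s/\bar u)K\ \text{ for some }\|d\|\le\alpha s.\tag{1}$$

Feasibility will be restored by the next two results, proved in Appendix A. Both also apply to the linear data $(\ell,A)$ in place of $(f,G)$.

**THEOREM A.1.** *There are $c,\eta>0$ with the following property. If $u\ge0$, $\|(x,u)\|\le\eta$, and $c\operatorname{dist}(G(x,u),K)\le s\le\eta$, then some $x'\in F(u+s)$ satisfies*
$$\|x'-x\|\le cs,\qquad |f(x',u+s)-f(x,u)|\le cs.$$

**COROLLARY A.2.** *Let $\xi_u=(x_u,u)$ satisfy $x_u=o(\sqrt u)$, $f(\xi_u)=O(u)$, and $r_u:=\operatorname{dist}(G(\xi_u),K)=o(u)$. Then there are $x'_u\in F(u)$ with*
$$\|x'_u-x_u\|=O(r_u\|\xi_u\|/u),\qquad f(x'_u,u)=f(\xi_u)+O(r_u).$$

The first estimate in the corollary is that of [4, Thm. B.2]. The second says that the cost does not suffer from the possibly unbounded factor $\|\xi_u\|/u$.

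Our scales are the values of two convex problems:
$$m(u):=\inf_x\{\ell(x,u)-uv(L)+\tfrac12(\|x\|^2+u^2):A(x,u)\in K\}\qquad\text{if }\Lambda_0\neq\emptyset,$$
$$n(u):=\sup_x\{-\ell(x,u):A(x,u)\in K,\ \|x\|^2\le u\}\qquad\text{if }\Lambda_0=\emptyset.$$
If $u>0$ and $A(x,u)\in K$, then $x/u\in F(L)$, so
$$\ell(x,u)\ge uv(L).\tag{2}$$

**PROPOSITION 2.1.** (a) *If $\Lambda_0\ne\emptyset$, then $u^2/2\le m(u)=o(u)$. If also $T^2_K(A(d,1))\neq\emptyset$ for some $d\in S(L)$, then $m(u)=O(u^2)$.*

(b) *If $\Lambda_0=\emptyset$, then $n(u)=O(\sqrt u)$ and $n(u)/u\to+\infty$. Moreover $n(0)=0$, and $n$ is concave near $0$.*

*Proof.* Let $d\in F(L)$ and $\delta>0$. Write $A(d,1)=y+w$ with $y\in\mathbb R_+K$ and $\|w\|\le2\varepsilon\delta$. By (1), $A(e,\delta)+w\in\mathbb R_+K$ for some $\|e\|\le\alpha\delta$. Thus $d':=(d+e)/(1+\delta)$ satisfies $A(d',1)\in\mathbb R_+K$, and $x=ud'$ is admissible in both problems for small $u$. Since $\ell(d',1)$ can be brought arbitrarily close to $v(L)\in[-\infty,\infty)$, we get $\limsup m(u)/u\le0$ in (a) and $n(u)/u\to\infty$ in (b).

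The lower bound on $m$ follows from (2). Under the extra assumption in (a), $\operatorname{dist}(A(ud,u),K)=O(u^2)$, and Corollary A.2 for the linear data gives $m(u)=O(u^2)$. The remaining claims on $n$ hold because its constraints are jointly convex in $(x,u)$ and force $\|x\|\le\sqrt u$. □

Both scales can be computed by duality.

**PROPOSITION 2.2.** *In the respective cases $\Lambda_0\ne\emptyset$ and $\Lambda_0=\emptyset$,*
$$m(u)=\tfrac12u^2+\max_{\mu\in Y^*}\{u(\mathcal L'_u(\mu)-v(L))-\sigma(\mu,K)-\tfrac12\|\mathcal L'_x(\mu)\|^2\},$$
$$n(u)=\min_{\mu\in Y^*}\{\sigma(\mu,K)-u\mathcal L'_u(\mu)+\sqrt u\,\|\mathcal L'_x(\mu)\|\}.\tag{3}$$
*The minimum in* (3) *is attained at some $\mu_u=O(n(u)/u)$.*

*Proof.* The function $\pi(y):=\inf\{\ell(x,u):A(x,u)+y\in K,\ \|x\|^2\le u\}$ is convex, with $\pi(0)=-n(u)$. By (1), $\pi(y)\le Cu$ for $\|y\|\le2\varepsilon u$. Hence $\pi$ has a subgradient $\mu_u$ at $0$, and $2\varepsilon u\|\mu_u\|\le Cu+n(u)$. Then $n(u)=\min\pi^*=\pi^*(\mu_u)$, and substituting $y=k-A(x,u)$, $k\in K$, shows that $\pi^*$ is the function minimized in (3). The proof for $m$ is the same, with $\frac12\|x\|^2$ in place of the ball constraint. □

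**PROPOSITION 2.3.** *If $\Lambda_0\ne\emptyset$, then $v(u)\le uv(L)+Cm(u)$. If $\Lambda_0=\emptyset$, then $v(u)\le-n(u)/C$.*

*Proof.* In the first case take $x_u$ admissible for $m(u)$ with cost at most $2m(u)$, and put $\xi_u=(x_u,u)$. By (2), $\|\xi_u\|^2=O(m)$ and $\ell(\xi_u)=uv(L)+O(m)$. Taylor's formula gives $f(\xi_u)=uv(L)+O(m)$ and $\operatorname{dist}(G(\xi_u),K)=O(m)$. Now apply Corollary A.2.

In the second case take $x_u$ admissible for $n(u)$ with $\ell(\xi_u)\le-n(u)/2$. For $0<\delta\le\frac12$ we have $A(\delta\xi_u)\in K$, so $\operatorname{dist}(G(\delta\xi_u),K)\le C\delta^2u$. Fix $\delta$ with $cC\delta^2\le\frac12$. Theorem A.1 at $\delta\xi_u$, with $s=(1-\delta)u$, yields $v(u)\le-\delta n(u)/2+O(u)$. Since $u=o(n(u))$, the claim follows. □

## 3. Lower estimates and stability of suboptimal paths.

We use a strong and a weak growth condition. In each, $a$ is some positive constant.
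$$f(x,u)\ge uv(L)+a\|x\|^2-Cu^2\quad\text{for }(x,u)\text{ near }(0,0),\ x\in F(u).\tag{SG}$$
$$\max\{f(x,0),\operatorname{dist}(G(x,0),K)\}\ge a\|x\|^2\quad\text{for }x\text{ near }0.\tag{WG}$$

Both follow from the usual second-order sufficient conditions. To state these, let
$$C_\eta:=\{d:\|d\|=1,\ \ell(d,0)\le\eta,\ \operatorname{dist}(A(d,0),T_K)\le\eta\},$$
and let
$$\chi(\lambda,w):=\inf\{\liminf_j\,-2\langle\lambda,y_j\rangle/s_j^2:\ s_j\downarrow0,\ y_j\in K,\ y_j/s_j\to w\}$$
be the second subderivative of the indicator of $K$. Consider a set $\Theta$ of pairs $(\lambda_0,\lambda)\in\mathbb R_+\times N_K$ with $\lambda_0f'_x+\lambda\circ G'_x=0$, and write $H:=\lambda_0f''_{xx}+\lambda\circ G''_{xx}$. We say that $SOC(\Theta)$ holds in either of two situations:

- $\Theta$ is bounded, and $\sup_\Theta Hdd\ge a$ on $C_\eta$ for some $a,\eta>0$ (as in [4]);
- $\dim X<\infty$, and $\sup_\Theta\{Hdd+\chi(\lambda,A(d,0))\}>0$ for each $d\in C_0$.

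**PROPOSITION 3.1.** *If $\Lambda_0\neq\emptyset$, then $SOC(\{1\}\times S(D))$ implies* (SG). *For any $\Theta$, $SOC(\Theta)$ implies* (WG).

*Proof.* If (SG) fails, there are feasible $\xi_j=(x_j,u_j)\to0$ with $f(\xi_j)<u_jv(L)+\|x_j\|^2/j-ju_j^2$. Put $y_j=G(\xi_j)$ and $s_j=\|x_j\|$. Uniformly in $\lambda\in S(D)$,
$$f(\xi_j)-u_jv(L)=\tfrac12\mathcal L''(\lambda)\xi_j\xi_j-\langle\lambda,y_j\rangle+o(\|\xi_j\|^2).$$
As $\langle\lambda,y_j\rangle\le0$, we get $ju_j^2\le C\|\xi_j\|^2$. Since $\xi_j\ne0$, this gives $s_j>0$ for large $j$ and $u_j=o(s_j)$.

If (WG) fails, there are $x_j\to0$ with $s_j=\|x_j\|>0$, and $y_j\in K$, such that $f(x_j,0)\le o(s_j^2)$ and $G(x_j,0)=y_j+o(s_j^2)$.

In both cases $d_j:=x_j/s_j$ satisfies $A(d_j,0)=y_j/s_j+o(1)$ and $\ell(d_j,0)\le o(1)$, and
$$Hd_jd_j-2\langle\lambda,y_j\rangle/s_j^2\le o(1)$$
uniformly on bounded subsets of the relevant $\Theta$. This contradicts the first form of $SOC$. Along a convergent subsequence of $d_j$ it contradicts the second. □

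We distinguish three cases and attach to each a slope $v_1$, a scale $\gamma$ for the cost, a scale $t$ for the solutions, a weight $\beta$, and a multiplier set $\Omega$.

| Case | Assumptions | $v_1$ | $\gamma(u)$ | $t(u)$ | $\beta$ | $\Omega$ |
|---|---|---|---|---|---|---|
| I | $\Lambda_0\ne\emptyset$, (SG) | $v(L)$ | any function $\asymp m$ | $\sqrt\gamma$ | $1$ | $S(D)$ |
| II | $\Lambda_0\ne\emptyset$, (WG) | $0$ | $u$ | $\sqrt u$ | $1$ | $\Lambda_0$ |
| III | $\Lambda_0=\emptyset$, (WG) | $0$ | any concave function $\asymp n$ | $\sqrt u$ | $0$ | $\Lambda^s$ |

In every case $u=O(t)$ and $t^2/\gamma\to\beta$. We shall also need
$$\text{there exists an }o(\gamma)\text{-optimal path.}\tag{T}$$
The $o(u^2)$-optimal path assumed in [4] is one.

**THEOREM 3.2.** *Assume one of Cases* I–III *and* (T). *Then $v(u)=uv_1+O(\gamma)$, and every $o(\gamma)$-optimal path is $O(t)$. Moreover,*
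$$m(u)/C-Cu^2\le v(u)-uv(L)\le Cm(u)\qquad\text{in Case I},\tag{4}$$
$$-Cn(u)\le v(u)\le-n(u)/C\qquad\text{in Case III}.\tag{5}$$

*Proof.* The upper bounds are in Proposition 2.3. Let $x_u$ be $o(\gamma)$-optimal and $\xi_u=(x_u,u)$.

In Case I put $e_u:=f(\xi_u)-uv(L)\le Cm$. By (SG), $a\|x_u\|^2\le e_u+Cu^2$, so $\|\xi_u\|^2=O(m)$ and $e_u=O(m)$. Also $\operatorname{dist}(A\xi_u,K)=O(\|\xi_u\|^2)$ and $\ell(\xi_u)=O(u)$. Corollary A.2 for the linear data gives $x'_u$ with
$$A(x'_u,u)\in K,\qquad x'_u=O(\|\xi_u\|),\qquad\ell(x'_u,u)=f(\xi_u)+O(\|\xi_u\|^2).$$
Therefore
$$m(u)\le e_u+C_1(\|x_u\|^2+u^2)\le(1+C_1/a)e_u+C_2u^2.$$
Since $v(u)-uv(L)=e_u+o(m)$, (4) follows.

In Cases II and III the upper bounds give $f(\xi_u)\le Cu$. Hence $f(x_u,0)\le Cu$ and $\operatorname{dist}(G(x_u,0),K)\le Cu$, and (WG) yields $x_u=O(\sqrt u)$. In Case II, for $\lambda\in\Lambda_0$, we then have $f(\xi_u)\ge f(\xi_u)+\langle\lambda,G(\xi_u)\rangle=O(u)$.

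In Case III we have $f(\xi_u)=\ell(\xi_u)+O(u)$ and $G(\xi_u)=A\xi_u+O(u)$. It thus suffices to prove that, for any family $\xi_u=(x_u,u)$,
$$x_u=O(\sqrt u),\quad\operatorname{dist}(A\xi_u,K)=O(u)\quad\Longrightarrow\quad\ell(\xi_u)\ge-Cn(u).\tag{6}$$
Choose $R>1$ with $\|x_u\|^2\le Ru/2$ and $c\operatorname{dist}(A\xi_u,K)\le(R-1)u$. Theorem A.1 for the linear data gives $x'=x_u+O(u)$ with $A(x',Ru)\in K$. Then $\|x'\|^2\le Ru$, and by concavity
$$\ell(\xi_u)\ge-n(Ru)-O(u)\ge-Rn(u)-O(u).\qquad\square$$

In Case I we thus have $v'(0)=v(L)$. The remainder is $O(u^2)$ if and only if $m(u)=O(u^2)$, which is a property of $K,\ell,A$ alone.

*Example* 3.3. Let $X=L^2(0,1)$, $K=L^2_+\times\{0\}$, $g\in X$, and
$$f(x,u)=\textstyle\int gx+\|x\|^2,\qquad G(x,u)=(x,\ \int x+\|x\|^2-u).$$
Here $A(X\times(0,\infty))-K=Y$, so (DCQ) holds. Feasible points satisfy $\|x\|^2\le u$, which gives (T). The inequality $\|x\|^2\le|\int x+\|x\|^2|+\|x_-\|$ gives (WG). Proposition 2.2 reads
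$$m(u)=\tfrac12u^2+\max_{r\in\mathbb R}\{-ur-\tfrac12\|(g+r)_-\|^2\},\qquad n(u)=\min_{r\in\mathbb R}\{ur+\sqrt u\,\|(g+r)_-\|\}.$$

If $g(\omega)=\omega^b$ with $b>0$, we are in Case I with $v(L)=0$. For $-1\le r\le0$, $\|(g+r)_-\|^2$ is a constant multiple of $|r|^{2+1/b}$. Hence $v(u)\asymp u^{(2b+1)/(b+1)}$.

If $g$ is unbounded below, we are in Case III. For $g=-\omega^{-b}$ with $0<b<\frac12$, and $r\ge1$, $\|(g+r)_-\|^2$ is a constant multiple of $r^{2-1/b}$, so $-v(u)\asymp u^{1-b}$. For $g=\log\omega$ and $r\ge0$ it equals $2e^{-r}$, so $-v(u)\asymp u\log(1/u)$.

All exponents in $(\frac12,1)\cup(1,2)$, as well as a logarithmic scale, thus occur for one fixed constraint.

## 4. The curvature term.

In this section and the next we are in one of Cases I–III, and we assume that
$$\tau:=\lim_{u\downarrow0}u/t(u)$$
exists. In Cases II and III, $\tau=0$. In Case I, $\tau=1$ if $\gamma=u^2$, and $\tau=0$ if $m(u)/u^2\to\infty$.

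We rescale the linearized data without approximating $K$. Define on $X\times Y$ the convex functions
$$\varphi_u(h,z):=\begin{cases}[\ell(th,u)-uv_1]/\gamma&\text{if }y:=A(th,u)+t^2z\in K,\\+\infty&\text{otherwise.}\end{cases}$$
In Cases I and II, for $\lambda\in\Lambda_0$ and $y\in K$,
$$\varphi_u(h,z)-\langle\lambda,z\rangle=[u(\mathcal L'_u(\lambda)-v_1)-\langle\lambda,y\rangle]/t^2.\tag{7}$$

The upper epi-limit is
$$\overline\varphi(h,z):=\sup_{\delta>0}\,\limsup_{u\downarrow0}\,\inf\{\varphi_u(h',z'):\|h'-h\|\le\delta,\ \|z'-z\|\le\delta\}.\tag{8}$$
The lower one, $\underline\varphi$, is defined with $\liminf$, and $\varphi_u$ *epi-converges* if the two agree. We use the standard facts [10] that $\overline\varphi$ is convex and lower semicontinuous, and that $\overline\varphi(h,z)$ is the minimum of $\limsup\varphi_u(h_u,z_u)$ over families $(h_u,z_u)\to(h,z)$. A minimizing family is called a *recovery family*. Likewise, $\underline\varphi$ is the minimum of the lower limits along sequences.

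The upper and lower curvature terms are
$$\overline\kappa(h,\lambda):=\inf_z\{\overline\varphi(h,z)-\langle\lambda,z\rangle\},\qquad\underline\kappa(h,\lambda):=\inf\,\liminf_j\{\varphi_{u_j}(h_j,z_j)-\langle\lambda,z_j\rangle\}.$$
The last infimum runs over $u_j\downarrow0$, $h_j\rightharpoonup h$, and bounded sequences $z_j$, which are required to converge when $\dim X<\infty$. Clearly $\underline\kappa\le\overline\kappa$. Neither term involves second derivatives of $f$ or $G$.

**PROPOSITION 4.1.** *For all $(h,z)$,*
$$-\infty<\overline\varphi(h,z)=\sup_{\lambda\in\Omega}\{\langle\lambda,z\rangle+\overline\kappa(h,\lambda)\}.$$

*Proof.* The inequality follows from (7) with $\lambda\in\Omega$ in Cases I and II, and from (6) in Case III. If $\overline\varphi(h,\cdot)\equiv+\infty$, the equality holds because $\Omega\ne\emptyset$. Otherwise the Fenchel–Moreau theorem gives it with the supremum taken over all $\lambda$ such that $\overline\kappa(h,\lambda)>-\infty$. We must show that any such $\lambda$ lies in $\Omega$.

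Fix $z$ with $\overline\varphi(h,z)<\infty$ and a recovery family $(h_u,z_u)$, with associated points $y_u\in K$. Take $d\in X$, $k\in K$, and $r,s\ge0$, where $s=0$ in Cases II and III. Set
$$w=rk-A(d,s),\qquad\theta=1-st^2/u,\qquad h'_u=\theta h_u+td,\qquad z'_u=\theta z_u+w-r\theta y_u.$$
Then $\theta\to1$, $(h'_u,z'_u)\to(h,z+w)$, and $(th'_u,u)=\theta(th_u,u)+t^2(d,s)$. Consequently
$$A(th'_u,u)+t^2z'_u=(1-rt^2)\theta y_u+rt^2k\in K,$$
$$\varphi_u(h'_u,z'_u)=\theta\varphi_u(h_u,z_u)+(t^2/\gamma)(\ell(d,s)-sv_1).$$
In the limit, $\overline\varphi(h,z+w)\le\overline\varphi(h,z)+\beta(\ell(d,s)-sv_1)$.

We may replace $(d,r,s)$ by arbitrarily large multiples. So $\overline\kappa(h,\lambda)>-\infty$ forces
$$\beta(\ell(d,s)-sv_1)+\langle\lambda,A(d,s)\rangle-r\langle\lambda,k\rangle\ge0.$$
Thus $\lambda\in N_K$ and $\beta f'_x+\lambda\circ G'_x=0$, and in Case I also $\mathcal L'_u(\lambda)\ge v(L)$. This means $\lambda\in\Omega$. □

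We now bring in the second derivatives:
$$q_f(h):=\tfrac12f''(h,\tau)(h,\tau),\qquad q_G(h):=\tfrac12G''(h,\tau)(h,\tau),\qquad q(h,\lambda):=\beta q_f(h)+\langle\lambda,q_G(h)\rangle.$$
For bounded $h_u$ and $\xi_u=(th_u,u)$, Taylor's formula reads
$$G(\xi_u)=A\xi_u+t^2[q_G(h_u)+o(1)],\qquad f(\xi_u)=\ell(\xi_u)+\gamma[\beta q_f(h_u)+o(1)].\tag{9}$$
Put $\overline\Psi(h):=\sup_{\lambda\in\Omega}\{q(h,\lambda)+\overline\kappa(h,\lambda)\}$, and define $\underline\Psi$ similarly with $\underline\kappa$. By Proposition 4.1,
$$\overline\Psi(h)=\beta q_f(h)+\overline\varphi(h,q_G(h)).\tag{10}$$

**PROPOSITION 4.2.** *If $\overline\Psi(h)<+\infty$, there is a feasible path $x_u=th+o(t)$ with*
$$f(x_u,u)\le uv_1+\gamma\overline\Psi(h)+o(\gamma).$$

*Proof.* Take a recovery family $(h_u,z_u)$ at $(h,q_G(h))$ and let $\xi_u=(th_u,u)$. By (9) and (10), $f(\xi_u)$ satisfies the required inequality, and $r_u:=\operatorname{dist}(G(\xi_u),K)=o(t^2)$.

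In Case I we have $t^2=o(u)$. Also $f(\xi_u)=O(u)$, the lower bound coming from (7). Corollary A.2 restores feasibility with a displacement $o(t^3/u)=o(t)$ and a change of cost $o(t^2)$.

In Cases II and III we start from a slightly smaller parameter. Let
$$\delta_u:=c\sup_{0<s\le u}r_s/s\to0,\qquad u':=(1-\delta_u)u.$$
Theorem A.1 applies at $\xi_{u'}$ with $s=\delta_uu$. It gives $x_u\in F(u)$ with $x_u=\sqrt{u'}h_{u'}+o(u)$ and $f(x_u,u)=f(\xi_{u'})+o(u)$. The function $\gamma$ is concave, positive, and tends to $0$, hence is nondecreasing near $0$. So $(1-\delta_u)\gamma(u)\le\gamma(u')\le\gamma(u)$, and the claim follows. □

## 5. Expansion of the value function and of suboptimal solutions.

The no-gap condition is
$$\underline\kappa=\overline\kappa=:\kappa\quad\text{on }X\times\Omega.\tag{NG}$$
When it holds, the limit problem is
$$(M)\qquad\min_{h\in X}\ \sup_{\lambda\in\Omega}\{q(h,\lambda)+\kappa(h,\lambda)\}.$$

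**THEOREM 5.1.** *Assume one of Cases* I–III, (T), *and the existence of $\tau$. Let $X$ be reflexive, and let $q(\cdot,\lambda)$ be weakly sequentially lower semicontinuous for each $\lambda\in\Omega$. Then*
$$\inf\underline\Psi\le\liminf_{u\downarrow0}\frac{v(u)-uv_1}{\gamma(u)}\le\limsup_{u\downarrow0}\frac{v(u)-uv_1}{\gamma(u)}\le\inf\overline\Psi.\tag{11}$$
*If* (NG) *also holds, then:*

(a) *$v(M)$ is finite, $S(M)\neq\emptyset$, and $v(u)=uv_1+\gamma(u)\,v(M)+o(\gamma(u))$.*

(b) *$S(M)$ is the set of weak accumulation points of $x_u/t$, as $x_u$ ranges over the $o(\gamma)$-optimal paths. Each $h\in S(M)$ is the strong limit of $x_u/t$ for one such path.*

(c) *$v(M)>0$ in Case* I *if $\tau=0$, and $v(M)<0$ in Case* III.

*Proof.* The last inequality in (11) follows from Proposition 4.2. Let $x_u$ be $o(\gamma)$-optimal, so that $x_u/t$ is bounded by Theorem 3.2. Suppose $u_j\downarrow0$ and $h_j:=x_{u_j}/t_j\rightharpoonup h$, where $t_j=t(u_j)$. Put $\xi_j=(x_{u_j},u_j)$ and
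$$z_j:=(G(\xi_j)-A\xi_j)/t_j^2=q_G(h_j)+o(1).$$
This sequence is bounded, and it converges if $\dim X<\infty$. For $\lambda\in\Omega$, (9) gives
$$\frac{v(u_j)-u_jv_1}{\gamma(u_j)}=[\varphi_{u_j}(h_j,z_j)-\langle\lambda,z_j\rangle]+q(h_j,\lambda)+o(1).$$
Taking lower limits and then the supremum over $\lambda$, we obtain
$$\liminf_j\frac{v(u_j)-u_jv_1}{\gamma(u_j)}\ge\underline\Psi(h).\tag{12}$$
By reflexivity we can choose $u_j$ to realize the lower limit in (11), which proves (11).

Under (NG) both ends of (11) equal $v(M)$, which is finite by Theorem 3.2. By (12), every weak accumulation point solves $(M)$. Conversely, for $h\in S(M)$ the path of Proposition 4.2 is $o(\gamma)$-optimal. Finally, (c) follows from (4) and (5). □

## 6. Conditions for having no gap.

We remain in one of Cases I–III. When $\dim Y<\infty$, the subspace $X_0:=\ker f'_x\cap\ker G'_x$ has finite codimension. We then fix a projection $P$ along $X_0$ onto a finite-dimensional complement $E$, so that $\varphi_u(h,z)=\varphi_u(Ph,z)$.

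**PROPOSITION 6.1.** *If $X$ or $Y$ is finite dimensional and $\varphi_u$ epi-converges, then* (NG) *holds.*

*Proof.* Take sequences as in the definition of $\underline\kappa(h,\lambda)$, and pass to a subsequence realizing the lower limit. We may assume $(h_j,z_j)\to(h,z)$ strongly for some $z$. This is automatic if $\dim X<\infty$. If $\dim Y<\infty$, replace $h_j$ by $h+P(h_j-h)$ and extract again. The limit is then at least
$$\underline\varphi(h,z)-\langle\lambda,z\rangle=\overline\varphi(h,z)-\langle\lambda,z\rangle\ge\overline\kappa(h,\lambda).\qquad\square$$

By *definable* we mean definable in an o-minimal expansion of the real field [11]. Semialgebraic sets, all power cones, and the exponential cone are examples. We use two facts. A definable function of one variable has a limit in $[-\infty,\infty]$ at $0^+$ [11]. A positive semialgebraic one is asymptotic to $c_0u^p$, with $c_0>0$ and $p$ rational [3].

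**THEOREM 6.2.** *Let $\dim Y<\infty$ and let $K$ be definable. Take $\gamma=m$, $u$, $n$ in Cases* I, II, III, *respectively, computed with a suitable equivalent norm on $X$. Then $\tau$ exists and* (NG) *holds. If $K$ is semialgebraic, then $\gamma(u)\sim c_0u^p$ with $p$ rational, where $p\in(1,2]$ in Case* I *and $p\in[\frac12,1)$ in Case* III.

*Proof.* Give $E$ and $Y$ Euclidean norms $|\cdot|$, and give $X$ the norm $\max\{|Ph|,\|h-Ph\|\}$. In the problems defining $m$ and $n$ we may restrict $x$ to $E$. Hence $\gamma$, $t$, and $u/t$ are definable, and $\tau$ exists.

For fixed $h,z,\delta$, the infimum in (8) equals
$$\inf\{\varphi_u(e,z'):e\in E,\ |e-Ph|\le\delta,\ |z'-z|\le\delta\}.$$
This is a definable extended-real-valued function of $u$, so it has a limit. Thus $\varphi_u$ epi-converges, and Proposition 6.1 applies. The ranges of $p$ come from Proposition 2.1. □

We next recover the earlier theories. Recall from [6, 7] that $K$ is *second-order regular* at $0$ if $\operatorname{dist}(r_j,T^2_K(w))\to0$ whenever $s_jw+\frac12s_j^2r_j\in K$, $s_j\downarrow0$, and $s_jr_j\to0$.

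**PROPOSITION 6.3.** *Let $K$ be second-order regular at $0$. Suppose that the scale is classical, that is, $\gamma=u^2$, $u$, $\sqrt u$ in Cases* I, II, III, *respectively. Then $\varphi_u$ epi-converges.*

*Proof.* Here $u=\tau t+\tau't^2$, with $(\tau,\tau')=(1,0)$ in Case I and $(0,1)$ otherwise. Let $\underline\varphi(h,z)<\infty$ be the limit of $\varphi_{u_j}(h_j,z_j)$, where $(h_j,z_j)\to(h,z)$. Write $h_j=h+t_jw_j$. Then
$$t_jA(h,\tau)+t_j^2[A(w_j,\tau')+z_j]\in K.$$
Regularity provides $z'_j\to z$ with $2[A(w_j,\tau')+z'_j]\in T^2_K(A(h,\tau))$. For fixed $j$, the quantity $\varphi_u(h+tw_j,z'_j+o(1))$ is therefore finite for a suitable $o(1)$.

In Case III this quantity tends to $\ell(h,0)=\underline\varphi(h,z)$. In Cases I and II it equals $[\ell(h,\tau)-\tau v_1]/t+\ell(w_j,\tau')$. The bracket is the limit of $t_j\varphi_{u_j}(h_j,z_j)$, which is zero because $\varphi_{u_j}(h_j,z_j)$ is bounded (from below by (7)). So the quantity is constantly equal to $\varphi_{u_j}(h_j,z_j)$. In all cases, lower semicontinuity gives
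$$\overline\varphi(h,z)\le\liminf_j\overline\varphi(h,z'_j)\le\underline\varphi(h,z).\qquad\square$$

Extended polyhedricity means that $0\in T^2_K(A(h,1))$ for all $h$ in a dense subset of $S(L)$.

**PROPOSITION 6.4.** *Consider Case* I *with $m(u)=O(u^2)$ and $\gamma=u^2$, and let $\lambda\in S(D)$.*

(a) *If $h\notin S(L)$, then $\underline\kappa(h,\lambda)=+\infty$. If $h\in S(L)$, then*
$$0\le\underline\kappa(h,\lambda)\le\overline\kappa(h,\lambda)\le-\tfrac12\sigma(\lambda,T^2_K(A(h,1))).$$

(b) *Extended polyhedricity implies* (NG), *with $\kappa=0$ on $S(L)\times S(D)$.*

(c) *If $\dim X<\infty$, then $\underline\kappa(h,\lambda)\ge\frac12\chi(\lambda,A(h,1))$.*

*Proof.* By (7), the finite terms in the definition of $\underline\kappa$ equal $-\langle\lambda,y_j\rangle/u_j^2\ge0$, where $y_j\in K$ and $y_j/u_j=A(h_j,1)+O(u_j)$. This gives (c).

If these terms are bounded along a subsequence, so is $(\ell(h_j,1)-v(L))/u_j$. Weak limits then give $A(h,1)\in T_K$ and $\ell(h,1)=v(L)$, that is, $h\in S(L)$. For $h\in S(L)$ and $k\in T^2_K(A(h,1))$, the definitions give $\overline\varphi(h,k/2)\le0$. This proves (a).

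Under extended polyhedricity, $\overline\varphi(\cdot,0)\le0$ on a dense subset of $S(L)$, hence on $S(L)$ by lower semicontinuity. This proves (b). □

Parts (a) and (c) of [4, Thm. 8.1] now follow from Propositions 2.1, 3.1, and 6.4(b) and Theorems 3.2 and 5.1. We read that theorem with the proviso $S(L)\ne\emptyset$, which is needed in [4, Prop. 6.3] and fails in Example 3.3. Its part (b) is [4, Prop. 3.3(a)], which only requires (DCQ) and an $o(u)$-optimal path that is $o(\sqrt u)$. By Theorem 3.2, it holds throughout Case I under (T).

For $\dim X<\infty$, Proposition 6.4 also gives (NG) when its bounds $\frac12\chi$ and $-\frac12\sigma$ agree, which is the identity behind parabolic regularity [14]. In general, neither bound is the true curvature term.

*Example* 6.5. Let $\psi(a,b):=(|a|^{3/2}-b)_+^{4/3}+|b|^{4/3}$, and take
$$K=\{y\in\mathbb R^4:y_4\ge\psi(y_1,y_2)+\psi(y_1,y_3)\},\qquad G(x,u)=(u,x_1,0,x_2),\qquad f(x,u)=x_2+|x|^2.$$
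The set $K$ is convex and semialgebraic, and $A((0,1),0)\in\operatorname{int}K$, so (DCQ) holds. We are in Case I, with $\Lambda_0=\{(0,0,0,-1)\}$, $v(L)=0$, and $S(L)=\mathbb R\times\{0\}$.

We have $\psi(a,0)=a^2$ and $\min_b\psi(a,b)=2^{-1/3}a^2$, attained at $b=|a|^{3/2}/2$. Hence
$$v(u)=(1+2^{-1/3})u^2+O(u^3).$$
For $h=(h_1,0)\ne0$ both bounds are infinite, because $\psi(a,b)\ge|b|^{4/3}$. At $h=0$, the $\sigma$-term allows only $y_2,y_3=O(u^2)$ and predicts the coefficient $2$. The second subderivative allows any $y_2,y_3=o(u)$ and predicts $2^{2/3}$. The true coefficient lies strictly between them.

Some condition like (NG) is unavoidable. If $K$ is the epigraph of the convex function $\phi(a)=a^2(10+\sin\log|a|)$, $G(x,u)=(u,x)$, and $f(x,u)=x$, then $v=\phi$ has no second-order expansion. At order $u^2$ we can say more.

**PROPOSITION 6.6.** *Assume Case* I *and* (T), *with $X$ Euclidean and $Y$ separable.*

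(a) *Every sequence $u_j\downarrow0$ has a subsequence along which $\tau$ exists,* (NG) *holds, and Theorem* 5.1 *applies.*

(b) *Let $m(u)=O(u^2)$ and $\gamma=u^2$. Then* (NG) *holds if and only if every problem with the same $K,\ell,A$ that satisfies* (SG) *and* (T) *has a value function with a second-order expansion.*

*Proof.* (a) In Case I the constructions of §§4–5 at the parameter $u$ use only $\varphi_u$. They therefore remain valid when $u$ is restricted to a sequence. On a separable metric space every sequence of functions has an epi-convergent subsequence [10, Chap. 8]. Extract once more so that $u/t$ converges, and use Proposition 6.1.

(b) Theorem 5.1 gives the direct implication. For the converse, take $b\in X$, $z\in Y$, $r>0$, and consider
$$\min_x\{\ell(x,u)+r\|x-ub\|^2:A(x,u)+u^2z\in K\}.$$
Its feasible points satisfy $\ell(x,u)\ge uv(L)+u^2\langle\lambda,z\rangle$ for $\lambda\in S(D)$. So (SG) holds globally, and (T) follows using Proposition 2.3.

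Let $\varphi$ be the epi-limit of $\varphi_u$ along any sequence for which it exists. By (a) and (10), the coefficient of $u^2$ in the value of this problem is $\min_h\{\varphi(h,z)+r\|h-b\|^2\}$. As $r\to\infty$ this Moreau envelope tends to $\varphi(b,z)$ (cf. [18]), since $\varphi(\cdot,z)$ is lower semicontinuous and bounded below. All subsequential epi-limits thus coincide. Hence $\varphi_u$ epi-converges, and Proposition 6.1 gives (NG). □

## 7. Semidefinite programs without multipliers.

Let $Y=\mathbb S^N$, $N\ge2$, be the space of symmetric matrices. After our translation, a semidefinite constraint corresponds to $K=\mathbb S^N_+-y_0$ with $y_0\succeq0$.

We use Sturm's error bound [19, Thm. 3.3 and Lemma 3.6] in the following form. If $W\subset\mathbb S^N$ is a subspace and $\nu\preceq0$ ranges over a bounded set, then
$$\operatorname{dist}(\nu,W\cap\mathbb S^N_-)\le C\operatorname{dist}(\nu,W)^{2^{1-N}}.\tag{13}$$

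**THEOREM 7.1.** *For this $K$ and any Banach space $X$, assume Case* III *and* (T). *Then $-v(u)\asymp u^p$ for a rational $p$ with*
$$\tfrac12\le p\le1-2^{-N}.$$
*If $X$ is reflexive and $q(\cdot,\lambda)$ is weakly sequentially lower semicontinuous for all $\lambda\in\Lambda^s$, then $v(u)/u^p$ has a negative limit. For each $N$, the value $p=1-2^{-N}$ occurs.*

*Proof.* By Theorems 3.2, 5.1, and 6.2, only the upper bound on $p$ and its sharpness remain to be proved.

Let $\mu_u$ be as in Proposition 2.2, and put $R=n(u)/u$ and $\nu_u=\mu_u/R$. Then $\nu_u$ is bounded. Since $\sigma(\mu_u,K)$ is finite, $\mu_u\preceq0$ and $\sigma(\mu_u,K)=-\langle\mu_u,y_0\rangle\ge0$. In (3), both $n(u)$ and $u\mathcal L'_u(\mu_u)$ are $O(uR)$, and the other two terms are nonnegative. Hence
$$\langle\nu_u,y_0\rangle=O(u),\qquad R^{-1}f'_x+\nu_u\circ G'_x=O(\sqrt u).$$

As $0\notin\Lambda_0$, there is $e\in X$ with $f'_xe=1$. The linear form $\rho(\nu):=-\langle\nu,G'_xe\rangle$ satisfies $\rho(\nu_u)=1/R+O(\sqrt u)$. So $\nu_u$ lies within $O(\sqrt u)$ of the subspace
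$$W:=\{\nu:\langle\nu,y_0\rangle=0,\ \rho(\nu)f'_x+\nu\circ G'_x=0\}.$$
By (13), there is $\nu'\in W\cap\mathbb S^N_-$ with $\|\nu_u-\nu'\|=O(u^{2^{-N}})$. We must have $\rho(\nu')\le0$, since otherwise $\nu'/\rho(\nu')\in\Lambda_0$. Therefore $1/R=O(u^{2^{-N}})$, that is, $n(u)\ge u^{1-2^{-N}}/C$.

For sharpness we adapt Sturm's chain example. Take $X=\mathbb R^N$, $f(x,u)=x_1$, $y_0=0$, and
$$G(x,u)=\begin{pmatrix}u-|x|^2&x_1&\cdots&x_{N-1}\\x_1&x_2&&\\\vdots&&\ddots&\\x_{N-1}&&&x_N\end{pmatrix},$$
where blank entries are zero. The corner entry gives (WG) and (T).

For any $d_1<0$, the choice $d_{i+1}=Nd_i^2$ makes $A(d,1)$ positive definite, with Schur complement $1/N$. Hence (DCQ) holds, $v(L)=-\infty$, and $\Lambda_0=\emptyset$. Feasible points satisfy $x_N\le\sqrt u$ and $x_i^2\le ux_{i+1}$ for $i<N$, so $|x_1|\le u^{1-2^{-N}}$. Thus $p\ge1-2^{-N}$, and equality holds. □

When $p>\frac12$, an expansion in the classical scale says only that $v(u)=o(\sqrt u)$.

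## 8. Conclusion and further problems.

The following statement collects the main results, in the normalization of §1.

**THEOREM 8.1.** *Let $f,G$ be $C^2$, let $X,Y$ be Banach spaces, and let $K$ be any closed convex set. Assume:*

(i) *the directional constraint qualification* (DCQ);

(ii) *one of Cases* I–III, *with $v_1,\gamma,t,\Omega$ as in* §3;

(iii) *the existence of an $o(\gamma)$-optimal path.*

*Then:*

(a) *$v(u)=uv_1+O(\gamma)$, and all $o(\gamma)$-optimal paths are $O(t)$. In Case* I, *$|v(u)-uv(L)|+u^2\asymp m(u)$. In Case* III, *$-v(u)\asymp n(u)$.*

*Assume in addition:*

(iv) *$X$ is reflexive, and $q(\cdot,\lambda)$ is weakly sequentially lower semicontinuous for all $\lambda\in\Omega$;*

(v) *$\tau$ exists and* (NG) *holds.*

*Then:*

(b) *The value function has the expansion*
$$v(u)=uv_1+\gamma(u)\min_{h\in X}\sup_{\lambda\in\Omega}\{q(h,\lambda)+\kappa(h,\lambda)\}+o(\gamma(u)).$$

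(c) *The minimizers in* (b) *are exactly the weak accumulation points of $x_u/t$ over the $o(\gamma)$-optimal paths, and each is a strong limit for one such path.*

*Under* (i) *and* (ii), *assumption* (v) *holds for a suitable $\gamma$ in each of these situations:*

- *$\dim Y<\infty$ and $K$ is definable;*
- *$\dim X<\infty$, $K$ is second-order regular at $0$, and the scale is classical;*
- *Case* I *holds, with $S(L)\neq\emptyset$ and extended polyhedricity.*

Two questions remain open here. We have shown that (NG) is necessary only at order $u^2$, in the setting of Proposition 6.6, and we do not know the exact condition at other scales. Also, when $X$ and $Y$ are both infinite dimensional and (NG) fails, our results give the order of $v$ and the bounds (11), but no formula for the coefficient.

## Appendix A. Restoring feasibility under the directional constraint qualification.

*Proof of Theorem* A.1. Let $\varepsilon,\alpha,\bar u$ be as in (1). Choose $\rho>0$ such that, on $\{\xi\in X\times\mathbb R_+:\|\xi\|\le\rho\}$, the function $f$ is Lipschitz and
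$$\|G'(\xi)-A\|\le\frac{\varepsilon}{2\alpha+2},\qquad\|G(\xi)\|\le\frac{\varepsilon\bar u}2.$$
Take $\eta=\min\{\bar u,\rho/(\alpha+2)\}$ and $c\ge\max\{\alpha,4/\varepsilon\}$. The case $s=0$ is trivial. For $s>0$, put $s_j=2^{-j-1}s$ and $\xi_0=(x,u)$. We construct points $\xi_j$ and $k_j\in K$ with
$$\|G(\xi_j)-k_j\|\le\varepsilon s_j.$$
A suitable $k_0$ exists because $\operatorname{dist}(G(\xi_0),K)\le\varepsilon s/4$.

Given $\xi_j$ and $k_j$, we have $\|k_j\|\le\varepsilon\bar u$. With $\theta=s_j/\bar u\le1$, the vector $w=G(\xi_j)-(1-\theta)k_j$ thus has norm at most $2\varepsilon s_j$. By (1) there is $d_j$ with $\|d_j\|\le\alpha s_j$ and
$$k_{j+1}:=G(\xi_j)+A(d_j,s_j)\in(1-\theta)k_j+\theta K\subset K.$$
Set $\xi_{j+1}=\xi_j+(d_j,s_j)$. Its norm is at most $\eta+(\alpha+1)s\le\rho$, and the mean value inequality gives
$$\|G(\xi_{j+1})-k_{j+1}\|\le\frac{\varepsilon}{2\alpha+2}(\alpha+1)s_j=\varepsilon s_{j+1}.$$

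Since $\sum s_j=s$, the points $\xi_j$ converge to some $(x',u+s)$ with $\|x'-x\|\le\alpha s$ and $G(x',u+s)\in K$. The estimate on $f$ follows from its Lipschitz property after enlarging $c$. □

*Proof of Corollary* A.2. Put $s=2cr_u$ and $\theta=1-s/u$, which lies in $(0,1]$ for small $u$. The second derivatives of $f$ and $G$ are bounded near the origin, where both maps vanish. The error formula for linear interpolation on the segment $[0,\xi_u]$ therefore gives
$$\|G(\theta\xi_u)-\theta G(\xi_u)\|+|f(\theta\xi_u)-\theta f(\xi_u)|\le C(1-\theta)\|\xi_u\|^2=o(1)\,s.$$
As $\theta K\subset K$, we get $c\operatorname{dist}(G(\theta\xi_u),K)\le cr_u+o(1)s\le s$.

Theorem A.1 at $\theta\xi_u=(\theta x_u,u-s)$ now gives $x'_u\in F(u)$ with
$$\|x'_u-x_u\|\le cs+s\|x_u\|/u,\qquad|f(x'_u,u)-f(\xi_u)|\le cs+o(1)s+s|f(\xi_u)|/u.$$
These are the required estimates. □
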